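\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}

\title{On Krause's model with a continuum of agents: Baire-generic consensus on the line and instability of all multi-cluster equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Krause's discrete-time model, every agent repeatedly moves to the mean of the opinions lying at distance less than 1 from its own. For a continuum of agents, Blondel, Hendrickx and Tsitsiklis bounded from below the distances between the clusters of a stable equilibrium, and conjectured that the strict form of their bound guarantees stability. We show that no distance is large enough: every equilibrium with two or more clusters is unstable in their sense. We also prove a global result. When opinions may take any real value, there is a dense $G_\delta$ set of initial conditions in $L^1$ for which the difference between the opinions of almost every two agents tends to zero. Both results come from a construction with finitely many agents, in which a finely tuned set of ordinary agents, of arbitrarily small total weight, draws distant clusters together.
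\end{abstract}

\section{Introduction}

Bounded confidence models describe populations in which people listen only to those who think nearly as they do. They are a standard explanation of how local averaging can produce lasting disagreement. In the model of Krause \cite{K,HK}, agent $i$ has a weight $w_i>0$ and a real opinion $x_i$, and
\begin{equation}\label{eq:disc}
x_i(t+1)=\frac{\sum_{j:|x_i(t)-x_j(t)|<1}w_jx_j(t)}{\sum_{j:|x_i(t)-x_j(t)|<1}w_j}.
\end{equation}
The original model has equal weights. Opinions freeze in finite time into \emph{clusters} that are at least 1 apart, and simulations usually show gaps of about 2.

To account for these gaps, Blondel, Hendrickx and Tsitsiklis \cite{BHT} studied a continuum of agents $\alpha\in I=[0,1]$, whose opinions evolve by $x_{t+1}=Ux_t$, with
\begin{equation}\label{eq:cont}
(Ux)(\alpha)=\frac{\int_{|x(\beta)-x(\alpha)|<1}x(\beta)\,d\beta}{\int_{|x(\beta)-x(\alpha)|<1}d\beta}.
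\end{equation}
The denominator is positive for almost every $\alpha$. For opinions in an interval $[0,L]$, they proved that $x_t$ approaches the set of fixed points \cite[Thm.~5]{BHT}. They also proved \cite[Thm.~6]{BHT} that two clusters $a,b$ of a Lyapunov stable fixed point, with weights $W_a,W_b$, satisfy
\begin{equation}\label{eq:bht}
|b-a|\ge 1+\frac{\min(W_a,W_b)}{\max(W_a,W_b)}.
\end{equation}
Up to the equality case, \eqref{eq:bht} characterizes robustness to a single light agent \cite[Thm.~2]{BHT}. They conjectured that its strict form is sufficient for Lyapunov stability.

The closest later work on \eqref{eq:cont} concerns particular initial conditions. Wedin and Hegarty \cite{WH} constructed a regular initial condition that never reaches consensus. Wedin \cite{W} proved, with computer assistance, that equally spaced opinions on $[0,L]$ reach consensus for $L\le5.2$ and for $L$ near 6. In a symmetric continuous-time variant, convergence is known for a continuum of agents \cite{HO}, and the same conjecture on stability has been made \cite{BHT2}. For a fixed finite set of agents, the equilibria of that variant with gaps larger than 1 are stable under small displacements \cite{SR}. The system \eqref{eq:disc} can also be steered by strategic agents who choose their opinions at each step \cite{Ku}, or by persistent noise \cite{SCH}. The perturbations considered here change only the initial condition.

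We prove that a fixed point of \eqref{eq:cont} with more than one cluster is never stable (Theorem~\ref{thm:unstable}). This replaces \eqref{eq:bht} by the strongest possible restriction and disproves the conjecture, in the setting of \cite{BHT} and for every $L$. Our main result (Theorem~\ref{thm:generic}) is global: a generic $x_0\in L^1(I)$, in the sense of Baire, satisfies $x_t(\alpha)-x_t(\beta)\to0$ for almost all $\alpha,\beta$. For this result the opinions are not confined to a prescribed interval. Genericity is meant topologically, and we make no claim about a specific initial distribution such as the uniform one.

We borrow from \cite{BHT} a Lyapunov function and the use of an intermediate agent to merge two nearby clusters. The importance of the agents at distance almost exactly 1 from a cluster appears in \cite[Lemma~2.1]{WH}, where their mass is shown to decay. We instead hold a fixed mass of them in place. The topological argument that does so is in the spirit of covering relations \cite{ZG}.

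Section~\ref{sec:disc} presents the construction for finitely many agents, and Section~\ref{sec:cont} derives the results on the continuum. Section~\ref{sec:rel} returns to large populations with equal weights, and Section~\ref{sec:concl} lists open questions. The long proof of Theorem~\ref{thm:merge} is in the Appendix.

\section{The discrete-agent model}\label{sec:disc}

\subsection{Basic properties}

A \emph{configuration} $z$ is a finite set of agents with weights and opinions, and $z(t)$ is its trajectory under \eqref{eq:disc}. We use the following facts \cite[Sec.~II]{BHT}. The order of the opinions is preserved. The smallest opinion never decreases and the largest never increases. The two sides of a gap of length at least 1 evolve independently. An equilibrium is reached in finite time. We write $\ell(z)$ for the distance between the extreme clusters of this equilibrium.

After normalizing its weights, we identify a configuration with a function on $I$ taking finitely many values. Then \eqref{eq:disc} and \eqref{eq:cont} agree. We call $z'$ a \emph{$\delta$-perturbation} of $z$ if their normalized opinion distributions are at Wasserstein-1 distance less than $\delta$, and the opinions of $z'$ lie in $[\min z-\delta,\max z+\delta]$. Given a function representing $z$, we can then subdivide its level sets to represent $z'$ by a function at $L^1$ distance less than $\delta$.

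The function
\[
V(x)=\frac12\iint\min\{1,(x(\alpha)-x(\beta))^2\}\,d\alpha\,d\beta
\]
is continuous on $L^1(I)$ and nonincreasing along trajectories. Indeed, with $\Delta=Ux-x$, the proof of \cite[Thm.~3]{BHT} gives
\[
V(Ux)-V(x)\le-\frac12\iint_{|x(\alpha)-x(\beta)|<1}(\Delta(\alpha)+\Delta(\beta))^2\,d\alpha\,d\beta .
\]
That computation involves only $\Delta$ and differences smaller than 1, so it is valid for unbounded $x$. At an equilibrium with normalized cluster weights $W_i$ we have $2V=1-\sum W_i^2$, and hence
\begin{equation}\label{eq:V}
V\le 1-\max_iW_i\le2V.
\end{equation}

Call a configuration \emph{nonresonant} if there are a subfield $K$ of $\R$ and a number $\lambda\notin K$ such that all weights lie in $K$ and all opinions in $\lambda K$. This property is preserved by \eqref{eq:disc}. It implies that no two opinions ever differ by a nonzero integer.

\begin{lem}\label{lem:dil}
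For any configuration $z$, there are $\lambda>1$ arbitrarily close to 1 such that multiplying all opinions by $\lambda$ gives a nonresonant configuration with trajectory $\lambda z(t)$.
\end{lem}
\begin{IEEEproof}
Only finitely many distances occur along $z(t)$. For $\lambda>1$ close to 1, those below 1 stay below 1, and the others stay at least 1. Take such a $\lambda$ outside the countable field generated by the weights and opinions.
\end{IEEEproof}

\subsection{Sites and gaps}

Let $z$ be nonresonant and of total weight 1, and assume that
\begin{equation}\label{eq:H}
\ell(z)>2,\quad\text{or $z$ is an equilibrium with at least two clusters.}
\end{equation}
We first mark the places where we shall put light clusters, called \emph{posts}, to subdivide the long gaps. The \emph{sites} at time $t$ are the distinct opinions of $z(t)$ and the posts created so far. At each time $t=0,1,\dots$, as long as two consecutive sites are more than 2 apart, we create a post between them, at a point of $\lambda K$ further than 1 from both. Posts do not move, and for now they have no effect on $z(t)$.

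Since a gap of length at least 1 can only widen, a post stays further than 1 from all other sites. The total number $\nu$ of posts is therefore finite. Consecutive sites are always less than 2 apart. The $i$th post created receives the weight $\omega^i$, where $\omega>0$ is small. Any other site has the total weight of the agents of $z$ located there.

An \emph{edge} of a site $h$ is a point $h\pm1$ lying strictly between the extreme sites. For a point $y$ in the interval spanned by the sites, other than an edge, let $\bar u_t(y)$ be the limit as $\omega\to0$ of the weighted mean of the sites at distance less than 1 from $y$. The step function $\bar u_t$ jumps only at edges. Its finitely many values lie in $\lambda K$, so none of them is an edge at time $t+1$. We also avoid these values when creating posts at time $t+1$.

Put $T=0$ if $z$ is an equilibrium. Otherwise choose $T$ so that $z(T-1)$ is an equilibrium. Number the sites at time $T$ from left to right, let $W_1,\dots,W_k$ be their weights, and let $g^0\in(1,2)^{k-1}$ be the vector of gaps between them. The \emph{host} of gap $i$ is the heavier of the sites $i$ and $i+1$ (site $i$ in case of equality), and the other is its \emph{guest}. For small $\omega$, these roles do not depend on $\omega$. The gaps $i$ and $i+1$ form a \emph{valley} if site $i+1$ is the guest of both. Distinct valleys share no gap.

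Let $\Omega$ be the set of $g\in(1,2)^{k-1}$ such that, for every valley, $g_i+g_{i+1}-3$ has the same sign as the nonzero number $g^0_i+g^0_{i+1}-3$. This set is open and convex, and contains $g^0$.

\subsection{Drawing clusters together}

The next theorem says that a small perturbation can shrink the gaps within $\Omega$ and then merge a chosen pair of sites.

\begin{thm}\label{thm:merge}
Let $z$ be a nonresonant configuration of total weight 1 satisfying \eqref{eq:H}, and let $\delta>0$. For every sufficiently small $\omega$ there is a $c>0$ with the following property. For any $j\in\{1,\dots,k-1\}$ and any $g^*\in\Omega$ with $g_i^*\le g_i^0-\delta$ for all $i$, there is a $\delta$-perturbation $z'$ of $z$, of total weight in $[1,1+\delta]$, such that:
\begin{itemize}
\item[(a)] at some time, an interval of length $\delta$ contains agents of $z'$ of total weight at least $W_j+W_{j+1}-\delta$;
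\item[(b)] if $j=1$, then $\ell(z')\le\sum_ig_i^*-c$.
\end{itemize}
\end{thm}

It is essential that $c$ does not depend on $g^*$. To see the mechanism, consider two tight clusters of weights $W\ge W'$ at distance $g\in(1,2)$. A light agent between them, at distance about 1 from the heavier one, may see only a part of that cluster. If this part weighs $W'(g-1)$, the agent is in balance, and it attracts both clusters for as long as the balance is kept. The balance is unstable, which is what lets a topological argument find initial opinions that keep it for a prescribed time. The heavier cluster must also be prevented from collapsing to a point, since it could then no longer be seen in part. Still lighter agents take care of this. The restriction to $\Omega$ keeps the agents working in adjacent gaps from being at distance 1 from each other.

Once their task is done, we lose track of the added agents, and they may form new clusters. They cannot, however, increase the range of the opinions. This allows us to iterate.

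\begin{thm}\label{thm:dense}
Let $z$ be any configuration and let $\delta>0$.
\begin{itemize}
\item[(a)] There is a nonresonant $\delta$-perturbation $z'$ of $z$ with $\ell(z')<2$.
\item[(b)] There is a nonresonant configuration at Wasserstein distance less than $\delta$ from $z$, with opinions in $[\min z-2,\max z+\delta]$, whose final equilibrium has a cluster of normalized weight greater than $1-\delta$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
(a) By Lemma~\ref{lem:dil} we may assume that $z$ is nonresonant, so that $\ell(z)\ne2$. Suppose that $\ell(z)>2$. For each valley with $g_i^0+g_{i+1}^0>3$, put
\[
\bar g_i=\tfrac12(3+g_i^0-g_{i+1}^0),\qquad \bar g_{i+1}=3-\bar g_i .
\]
For all other gaps, put $\bar g_i=1$. Then $\bar g$ lies in the closure of $\Omega$, and $\bar g_i<g_i^0$ for all $i$. Moreover, $m=\sum\bar g_i$ is an integer smaller than $\ell(z)=\sum g_i^0$.

Apply Theorem~\ref{thm:merge} with $j=1$ and an arbitrarily small $\delta'<\min_i(g_i^0-\bar g_i)$. Once $c$ is fixed, choose $g^*$ on the open segment from $\bar g$ to $g^0$, so close to $\bar g$ that $g^*_i\le g^0_i-\delta'$ for all $i$ and $\sum g_i^*<m+c$. We obtain $\ell(z')<m$, and by Lemma~\ref{lem:dil} we can make $z'$ nonresonant while keeping this inequality. Thus an arbitrarily small perturbation lowers $\lceil\ell\rceil$ by at least 1. At most $\lceil\ell(z)\rceil$ such steps prove (a).

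(b) By (a), we may start from a configuration that ends with one cluster, or with two clusters less than 2 apart. Only the second case needs an argument. Add an agent of very small weight at distance $3/2$ to the left of all opinions. It remains isolated forever. After normalizing and applying Lemma~\ref{lem:dil}, we have a nonresonant configuration with $\ell>2$. Its last two sites at time $T$ are the two clusters just mentioned, and their total weight is as close to 1 as we wish.

Apply Theorem~\ref{thm:merge}(a) with $j=k-1$, a small $\delta'$, and $g_i^*=g_i^0-\delta'$. Along the resulting trajectory, $V$ becomes as small as we wish. Since $V$ is nonincreasing, \eqref{eq:V} gives the required cluster. A last use of Lemma~\ref{lem:dil} completes the proof.
\end{IEEEproof}

\section{The continuous-agent model}\label{sec:cont}

\subsection{Monotonicity and continuity}

We state two lemmas in a form that also covers a smoothed model, needed in the Appendix. Let $\phi_0$ be the indicator function of $(-1,1)$. For $0<\sigma<1$, let $\phi_\sigma(v)$ equal 1 for $|v|\le1-\sigma$, equal 0 for $|v|\ge1$, and be affine in between. Given a finite measure $\mu$ of opinions, put
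\[
d(y)=\int\phi_\sigma(v-y)\,d\mu(v),\qquad u(y)=\frac1{d(y)}\int v\,\phi_\sigma(v-y)\,d\mu(v).
\]
Taking for $\mu$ the distribution of $x$, we define $U_\sigma x=u\circ x$. Thus $U_0=U$. The first lemma is the classical monotone likelihood ratio argument.

\begin{lem}\label{lem:mono}
Let $\phi=\phi_\sigma$ and $y\le y'$, with $d(y),d(y')>0$. Then
\[
d(y)d(y')\big(u(y')-u(y)\big)=\iint_{v>v'}(v-v')\big[\phi(v-y')\phi(v'-y)-\phi(v-y)\phi(v'-y')\big]\,d\mu(v)\,d\mu(v'),
\]
and the integrand is nonnegative. In particular, $U_\sigma$ preserves the order of opinions.
\end{lem}
\begin{IEEEproof}
The left-hand side is the integral of $(v-v')\phi(v-y')\phi(v'-y)$ over all pairs. Exchanging $v$ and $v'$ on $\{v<v'\}$ gives the identity. The numbers $v-y'$ and $v'-y$ lie between $v'-y'$ and $v-y$, and the two pairs have the same sum. As $\phi$ is log-concave, the bracket is nonnegative.
\end{IEEEproof}

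From now on, $\|\cdot\|$ is the $L^1$ norm.

\begin{lem}\label{lem:comp}
Let $x,y\in L^1(I)$, let $r,d_0\in(0,1]$, and let $0\le\sigma\le r$ with $\sigma<1$. Suppose that the sets
\[
\big\{(\alpha,\beta):\big||y(\alpha)-y(\beta)|-1\big|\le r\big\},\qquad
\Big\{\alpha:\int\phi_\sigma(y(\beta)-y(\alpha))\,d\beta<d_0\Big\}
\]
both have measure at most $\tau$. Then $\|Ux-U_\sigma y\|\le 9(\tau+\|x-y\|/r)/d_0$.
\end{lem}
\begin{IEEEproof}
Let $e=|x-y|$. Call $(\alpha,\beta)$ bad if it lies in the first set or if $e(\alpha)+e(\beta)\ge r$. The bad pairs have measure at most $\tau+2\|e\|/r$. On all other pairs, $\phi_0(x(\beta)-x(\alpha))=\phi_\sigma(y(\beta)-y(\alpha))$.

Write the two displacements of agent $\alpha$ as $n/d$ and $n'/d'$, where $d,d'$ are the integrals of the kernels, and $n,n'$ are the integrals of the kernels times the opinion differences. Both displacements are at most 1 in absolute value, so
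\[
|n/d-n'/d'|\le\min\big\{2,\ (|n-n'|+|d-d'|)/d'\big\}.
\]
A bad pair contributes at most 3 to the last numerator, and any other pair at most $e(\alpha)+e(\beta)$. Hence $\|Ux-U_\sigma y\|\le\|e\|+2\tau+(2\|e\|+3\tau+6\|e\|/r)/d_0$, which implies the claim.
\end{IEEEproof}

Taking $\sigma=\tau=0$ shows that every iterate $U^t$ is continuous in $L^1$ at every nonresonant configuration.

\subsection{Generic consensus}

We can now prove our main result.

\begin{thm}\label{thm:generic}
There is a dense $G_\delta$ subset $\mathcal G$ of $L^1(I)$ such that, for every $x_0\in\mathcal G$, the trajectory of \eqref{eq:cont} satisfies
\[
\lim_{t\to\infty}\big(x_t(\alpha)-x_t(\beta)\big)=0\qquad\text{for almost every }(\alpha,\beta)\in I^2 .
\]
\end{thm}
\begin{IEEEproof}
Let $\mathcal G_m$ be the interior of $\{x:\inf_tV(U^tx)<1/m\}$. Functions with finitely many values are dense in $L^1$. By Theorem~\ref{thm:dense}(b) and \eqref{eq:V}, each of them is a limit of nonresonant configurations $y$ with $V(U^ty)<1/m$ for some $t$. Since $V\circ U^t$ is continuous at such a $y$, we have $y\in\mathcal G_m$. So $\mathcal G_m$ is open and dense, and $\mathcal G=\bigcap_m\mathcal G_m$ is dense by Baire's theorem.

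If $x_0\in\mathcal G$, then $V(x_t)\to0$, because $V$ is nonincreasing. For almost every pair with $x_0(\alpha)\le x_0(\beta)$, the sets $\{x_0\le x_0(\alpha)\}$ and $\{x_0\ge x_0(\beta)\}$ have positive measures $p$ and $q$. Order preservation gives $pq\min\{1,(x_t(\alpha)-x_t(\beta))^2\}\le2V(x_t)\to0$.
\end{IEEEproof}

\subsection{Stability of equilibria}

Let $X_L$ be the set of measurable functions from $I$ to $[0,L]$. Up to a null set, a fixed point in $X_L$ takes finitely many values, at least 1 apart \cite[Thm.~5]{BHT}. Its clusters are the values taken on sets of positive measure. A fixed point $x^*$ is \emph{stable} if for every $\ve>0$ there is a $\delta>0$ such that $x_0\in X_L$ and $\|x_0-x^*\|<\delta$ imply $\|x_t-x^*\|<\ve$ for all $t$. The definition in \cite{BHT} uses convergence in measure, which induces the same topology on $X_L$.

\begin{thm}\label{thm:unstable}
For every $L>0$, every fixed point $x^*\in X_L$ with at least two clusters is unstable.
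\end{thm}
\begin{IEEEproof}
Let $D$ be the distance between the extreme clusters, and $W$ the smaller of their weights. An arbitrarily slight contraction of the opinions towards $L/2$ moves them into $(0,L)$, and all sufficiently small perturbations of the result belong to $X_L$.

If $D>2$, Theorem~\ref{thm:dense}(a) provides initial conditions in $X_L$, arbitrarily close to $x^*$, whose range eventually has length less than 2. Their distance from $x^*$ is then at least $W(D-2)$.

If two clusters are at distance exactly 1, then \eqref{eq:bht} fails, and $x^*$ is unstable by \cite[Thm.~6]{BHT}.

In the remaining case there are exactly two clusters, and $1<D\le2$. Contract slightly and apply Lemma~\ref{lem:dil}. This gives a nonresonant equilibrium with a gap in $(1,2)$, which satisfies \eqref{eq:H}. By Theorem~\ref{thm:merge}(a), a $\delta$-perturbation of it gathers all but $2\delta$ of the weight in an interval of length $\delta$. For small $\delta$, the distance from $x^*$ is then at least $W/2$.
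\end{IEEEproof}

\section{Consequences for large finite populations}\label{sec:rel}

The weights in our construction have very different sizes. By continuity, however, the conclusion carries over to Krause's original model.

\begin{cor}
Let $\delta>0$. Among the probability distributions on $\R$ with finite mean, there is a set $\mathcal O_\delta$, open and dense for the Wasserstein-1 distance, with the following property. Any system \eqref{eq:disc} of $n$ agents with equal weights, whose initial empirical distribution is in $\mathcal O_\delta$, ends with a cluster of more than $(1-\delta)n$ agents. In particular, if the initial opinions are drawn independently from a fixed $\mu\in\mathcal O_\delta$, this happens with probability tending to 1 as $n\to\infty$.
\end{cor}
\begin{IEEEproof}
As in the proof of Theorem~\ref{thm:generic}, the nonresonant $y$ with $V(U^ty)<\delta/2$ for some $t$ are dense, and each is the center of an $L^1$ ball on which this inequality persists. Let $\mathcal O_\delta$ be the union of the open Wasserstein balls with the same centers and radii. The first claim follows from \eqref{eq:V}. The second follows because empirical distributions converge almost surely to $\mu$ in Wasserstein distance.
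\end{IEEEproof}

\section{Conclusions and open questions}\label{sec:concl}

The strict form of \eqref{eq:bht} protects an equilibrium against one light agent, but no condition on the gaps protects it against all sets of agents of small total weight. On the real line, the initial conditions that fail to approach consensus form a meagre subset of $L^1$.

This is compatible with the fragmentation seen in simulations, since the open sets we construct are extremely small. It would be interesting to know how many agents are needed to merge two clusters, as a function of their total weight. We have also not decided whether Theorem~\ref{thm:generic} holds in stronger topologies, such as uniform convergence of the opinion functions or of their densities. Finally, Theorem~\ref{thm:generic} concerns differences of opinions. We have not addressed the convergence of the common opinion, or the stability of one-cluster equilibria.

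\appendix[Proof of Theorem \ref{thm:merge}]

We first build a trajectory of the smoothed model, with kernel $\phi=\phi_\sigma$ for a very small $\sigma>0$. We then show that the trajectory of \eqref{eq:disc} with the same initial condition follows it, until sites $j$ and $j+1$ are close enough to be merged by a single agent. An agent at $y$ \emph{sees fully} an agent at $v$ if $\phi(v-y)=1$, and \emph{does not see} it if $\phi(v-y)=0$.

\subsection{Parameters and reference path}

Choose $0<\rho_0<\min(\delta,1)/10$ such that:
\begin{itemize}
\item at each time $t\le T$, the distance between two distinct sites differs from every integer by more than $10\rho_0$;
\item for $t<T$, the edges at time $t+1$ and the posts created at time $t+1$ are further than $10\rho_0$ from all values of $\bar u_t$;
\item the cube $\Gamma=\{g:\max_i|g_i-g_i^0|\le\rho_0\}$ lies in $\Omega$.
\end{itemize}
Take $\omega$ small in terms of $z$ and $\rho_0$. Let $w$ be the smallest weight of a site at times $0,\dots,T$, and put $p=w/4$ and $c=p^3/4$. Given $g^*$ and $j$, choose $0<\eta<p^3/100$ with $g_i^*>1+10\eta$ for all $i$.

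For each $g\in\Gamma$ we define a path $a(s)\in\R^k$, $0\le s\le2$, up to a translation that will be fixed later. It is affine on $[0,1]$ and on $[1,2]$, and $\sum_iW_i^2a_i(s)$ is constant. Its gaps $g_i(s)=a_{i+1}(s)-a_i(s)$ go from $g$ at $s=0$ to $g^*$ at $s=1$. On $[1,2]$ only $a_j$ and $a_{j+1}$ move, towards each other, and $g_j(2)=1+\eta$. With $P_i=\sum_{l\le i}W_l^2\dot a_l$, we have
\begin{equation}\label{eq:path}
\dot a_i=(P_i-P_{i-1})/W_i^2,\qquad P_0=P_k=0 .
\end{equation}
On $[0,1)$ all gaps decrease, so $\dot a_i$ is strictly decreasing in $i$, and $P_1,\dots,P_{k-1}>0$. On $[1,2]$ we have $P_j>0$, and the other $P_i$ vanish. Note that
\begin{equation}\label{eq:end}
a_k(2)-a_1(2)\le\sum_ig_i^*,\qquad g_i(2)>1+10\eta\quad(i\ne j).
\end{equation}
By compactness, there is a $\zeta>0$ such that, for all $g\in\Gamma$, the following hold with a margin of $100\zeta$: the inequalities defining $\Omega$ for $s\le1$, and the inequalities $g_j(s)<2$ and $g_i(s)>1$ (all $i$) for $s\ge1$. In particular $\zeta\le\eta/100$.

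Below, $C$ and the constants in $O(\cdot)$ depend only on the quantities fixed so far, and are uniform over $g\in\Gamma$. We next choose, in this order, a large integer $Q$, a small $\rho$, a small $\ve_0$, numbers $\ve_1,\dots,\ve_{2Q}$ with $0<\ve_{q+1}\le\rho\ve_q$, and a small $\gamma$. We require each $1/(Q\ve_q)$ to be an integer larger than 2, and write $\ve=\ve_{2Q}$. Put
\[
t_0=T,\qquad t_{q+1}=t_q+\frac1{Q\ve_q},\qquad s_t=\frac qQ+(t-t_q)\ve_q\quad(t_q\le t\le t_{q+1}),
\]
for $0\le q<2Q$. Let $N_i=t_Q$ for $i\ne j$, let $N_j=t_{2Q}$, and let $N=t_{2Q}+1$ and $s_N=2$.

\subsection{The agents and their routes}

Each agent of $z'$ has a \emph{deadline} and a \emph{goal} that it must meet at that time. There are four kinds of agents.

\emph{Pieces.} Each site at time 0, and each post created later, is divided into $M$ pieces of equal weight. Their deadline is the time at which the site appears. Their goals are $M$ evenly spaced positions spanning the interval of length $\ve_0$ centered at the site.

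The \emph{group} of a site at time $t\le T$ consists of the pieces of all sites that have evolved into it. From time $T$ on there are $k$ groups, and $A_i(t)$ denotes the weighted mean opinion of the pieces of group $i$.

For $t<T$, the \emph{window} of an edge $e$ is $[e-\rho_0,e+\rho_0]$. For $T\le t\le N_i$, the window of gap $i$ has radius $\rho$, and its center is $A_i(t)+1$ if the host is $i$, and $A_{i+1}(t)-1$ otherwise. A window \emph{belongs} to the group whose edge, or host, defines it. For an agent $\alpha$ in a window, with opinion $y_\alpha(t)$, we let
\[
\theta_\alpha(t)=\sum_\beta w_\beta\,\phi(y_\alpha(t)-y_\beta(t)),
\]
where $\beta$ ranges over the pieces of that group.

\emph{Links.} For each $q<2Q$ and each gap $i$ with $t_q<N_i$, there is a link of weight
\begin{equation}\label{eq:link}
\frac{\ve_q\,P_i(q/Q)}{W_i^-\,(g_i(q/Q)-1)},\qquad W_i^-=\min(W_i,W_{i+1}).
\end{equation}
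This weight is positive, continuous in $g$, and at most $C\ve_q$. The deadline is $t_{q+1}$, and the goal is the endpoint of the window of gap $i$ further from the host.

\emph{The bridge.} This agent has weight $\ve$ and deadline $N-1$. Its goal is the endpoint of the window of gap $j$ nearer to the host.

\emph{Probes.} Call a group \emph{exposed} at time $t$ if $t<T$, or if $t\ge T$ and it is the host of a gap $i$ with $t<N_i$. For each such group select one window belonging to it, that of such a gap if $t\ge T$. If $t<T$, a window exists because the sites span an interval of length at least $\ell(z)>2$. If the pieces of the group weigh $W$ in total, we introduce $n_t-1$ probes of weight $b_t$ and deadline $t$. Their goals are to lie in the selected window with $\theta_\alpha(t)=lW/n_t$, for $l=1,\dots,n_t-1$.

The remaining parameters are chosen backwards in time. Put $E_N=\gamma$, $\tau_N=\min(\gamma,\ve,w\zeta)$ and $n_{N-1}=1$. For $t=N-1,\dots,0$, choose successively the following positive numbers, omitting at $t=0$ whatever involves the index $-1$:
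\begin{equation}\label{eq:back}
\begin{aligned}
&\tau_t<\min\{\tau_{t+1}/2,\ w/n_t,\ wE_{t+1}/144\},\qquad\text{an integer } n_{t-1}\ge6/\tau_t,\\
&b_{t-1}\text{ such that the probes with deadline $t-1$ weigh at most $\tau_t/2$ in total},\\
&r_t\le\min\{\ve_0\tau_t/4,\ wb_{t-1}/20\},\qquad E_t=wr_tE_{t+1}/36 .
\end{aligned}
\end{equation}
Finally, take $M\ge2/\tau_0$ and $0<\sigma\le\min_tr_t$.

The probes with deadline before $t$ weigh at most $\tau_t$, and all probes together at most $\min(\gamma,\ve)$. The links, bridge and probes weigh at most $C\ve_0$, and we take $\ve_0$ so small that this is at most $\omega^{\nu+1}$. The total weight is thus in $[1,1+3\omega]\subset[1,2]$.

We now assign to each agent a window at every time before its deadline. For $t\ge T$ it is the window of the agent's gap. Earlier windows are found backwards. Let $v$ be the point at which the agent aims at time $t+1\le T$. It is a new post or an edge; for the window of a gap at time $T$, we take the edge of the host site in that gap. The function $\bar u_t$ maps the extreme sites to the extreme sites at time $t+1$, and $v$ lies strictly between these without being a value of $\bar u_t$. So there is an edge $e$ at time $t$ with
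\begin{equation}\label{eq:route}
\bar u_t(e-)+10\rho_0<v<\bar u_t(e+)-10\rho_0,
\end{equation}
and we assign its window to the agent.

The \emph{members} of a group at time $t$ are its pieces, together with the links with deadline before $t$ of the gaps whose guest it is. Agents that are not members of a group at time $t$ are \emph{loose}, and $m_t$ denotes their total weight. We have $m_t\le C\ve_0$ for $t\ge T-1$, and $m_t\le C\ve_q$ for $t>t_q$.

\subsection{A trajectory of the smoothed model}

\begin{lem}\label{lem:exist}
There are a $g\in\Gamma$ and a trajectory $y(0),\dots,y(N)$ of the smoothed model in which every agent stays in its assigned windows and then meets its goal. Moreover:
\begin{itemize}
\item[(i)] for $t\le T$, the members of each group are within $\rho_0/4$ of its site;
\item[(ii)] for $T\le t\le N$, we have $|A_i(t)-a_i(s_t)|<\zeta$, and the members of group $i$ are within $C\ve_0$ of $A_i(t)$;
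\item[(iii)] if $t\ge T$ is before the deadline of $\alpha$, then $w\zeta\le\theta_\alpha(t)\le W-w\zeta$, where $W$ is the weight of the host of its gap.
\end{itemize}
\end{lem}
\begin{IEEEproof}
We use the Poincar\'e--Miranda theorem \cite{PM}: a continuous map from a product of $n$ compact intervals to $\R^n$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one.

The unknowns are $g\in\Gamma$ and numbers $\xi_{\alpha,t}\in[-1,1]$. There is one for each agent and each time before its deadline, and one for each probe at its deadline. They determine opinions by induction on $t$. If $\xi_{\alpha,t}$ is defined, $y_\alpha(t)$ is the center of the window of $\alpha$ plus $\xi_{\alpha,t}$ times its radius. An agent other than a probe is placed at its goal at its deadline. After its deadline every agent obeys $y_\alpha(t+1)=u_t(y_\alpha(t))$, where $u_t$ is the smoothed update function of all the agents at time $t$. We translate the path so that $a_1(0)=A_1(T)$. All these quantities are continuous in the unknowns.

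With the unknown $g_i$ we associate the function $g_i-(A_{i+1}(T)-A_i(T))$. With $\xi_{\alpha,t}$, before the deadline, we associate
\[
f_{\alpha,t}=u_t(y_\alpha(t))-y_\alpha(t+1).
\]
For a probe at its deadline we use $f_{\alpha,t}=\pm(\theta_\alpha(t)-lW/n_t)$, with the plus sign if its group lies to the right of the window.

\emph{Step 1: times up to $T$.} Here the unknowns are arbitrary, and $C_0$ denotes constants depending only on $z$ and the positions of the posts. If $l$ posts exist at time $t<T$, then $m_t\le3\omega^{l+1}$, which is at most $C_0\omega$ times the weight of the lightest site.

Suppose that all members are within $\rho_0/4$ of their sites at time $t$. A member then sees fully the groups whose sites are at distance less than 1 from its own, and does not see the other groups. So the largest distance between a member and its site grows by at most $C_0\omega$ in one step. New pieces start within $\ve_0\le\omega$ of their sites. By induction this distance is at most $C_0\omega$ up to time $T$. For small $\omega$, this proves (i) and the sign conditions for the $g_i$.

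An agent at an endpoint $e\pm\rho_0$ of a window sees fully the groups counted in $\bar u_t(e\pm)$, and does not see the others. So $u_t(e\pm\rho_0)$ is within $C_0\omega$ of $\bar u_t(e\pm)$. Its next opinion is within $\rho_0$ of the point $v$ in \eqref{eq:route}. Hence $f_{\alpha,t}$ has the sign of $\xi_{\alpha,t}=\pm1$. The same holds for a probe at its deadline, since $\theta_\alpha(t)$ equals $W$ at the near endpoint and $0$ at the far one.

At time $T$, members are within $C\ve_0$ of $A_i(T)$. This is clear if $T=0$. Otherwise it holds because the groups do not see each other at time $T-1$, and $m_{T-1}\le C\ve_0$.

\emph{Step 2: sign conditions after $T$.} Let
\[
D_t=\max_{T\le t'\le t}\ \max_i|A_i(t')-a_i(s_{t'})|,
\]
and suppose that $D_t<2\zeta$, where $t<N$. Assume inductively that members are within $C\ve_0$ of $A_i(t)$. Each member then sees its own group fully and sees no other group. A link at its deadline sees its guest fully and no other group, because $C\ve_0<\rho/2$. It follows that
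\begin{equation}\label{eq:spread}
\begin{gathered}
\text{at time $t+1$, all members of a group are within $Cm_t$}\\
\text{of the mean opinion of its members at time $t$.}
\end{gathered}
\end{equation}
This continues the induction, and shows that $A_i(t+1)-A_i(t)=O(\ve_0)$.

Consider a gap $i$ with host $i$; the other case is symmetric. Put $G_i=A_{i+1}(t)-A_i(t)$. An agent at the near endpoint of the window sees both groups fully. Its image under $u_t$ is at most $A_i(t)+G_i/2+O(\ve_0)$, since the host is the heavier group. At the far endpoint it sees only the guest, and its image is $A_i(t)+G_i+O(\ve_0)$. On the other hand, $y_\alpha(t+1)=A_i(t)+1+O(\rho)$. As $1+90\zeta\le G_i\le2-90\zeta$, the sign conditions hold for small $\rho$. They hold for probes at their deadlines as in Step 1.

Let $\kappa_t\in[0,1]$ be a continuous function of $D_t$, equal to 1 for $D_t\le\zeta$ and to 0 for $D_t\ge2\zeta$. For $t\ge T$, replace $f_{\alpha,t}$ by $\kappa_tf_{\alpha,t}+(1-\kappa_t)\xi_{\alpha,t}$. All sign conditions now hold without any assumption on $D_t$, so there is a zero. We fix one. At this zero, $D_T=0$.

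\emph{Step 3: the path is followed.} We prove by induction that $D_t<\zeta$. If this holds at a time $t<N$, then $\kappa_t=1$, and all $f_{\alpha,t}$ vanish. An agent $\alpha$ in the window of gap $i$, before its deadline, therefore has displacement $u_t(y_\alpha(t))-y_\alpha(t)=O(\rho)$. It sees weight $\theta_\alpha(t)$ of host pieces at distance $1+O(\rho)$ on one side, and weight $W_i^-$ of guest pieces at distance $G_i-1+O(\rho)$ on the other. Everything else that it sees weighs $O(\ve_0)$. Hence
\begin{equation}\label{eq:theta}
\theta_\alpha(t)=W_i^-(G_i-1)+O(\rho),
\end{equation}
which gives (iii).

Suppose that $t_q+2\le t<t_{q+1}$. By \eqref{eq:spread}, the members of group $i$ are within $C\ve_q$ of each other. The links among them weigh $O(\ve_0)$, so the mean of the members is $A_i(t)+O(\ve_0\ve_q)$. Let $\theta_{\alpha,i}=\sum_\beta w_\beta\phi(y_\alpha(t)-y_\beta(t))$, summed over the pieces of group $i$. Averaging the update over these pieces gives
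\[
A_i(t+1)-A_i(t)=\frac1{W_i^2}\sum_{\alpha\text{ loose}}w_\alpha\theta_{\alpha,i}\,\big(y_\alpha(t)-A_i(t)\big)+O(\ve_0\ve_q).
\]
Apart from the links with deadline $t_{q+1}$, the loose agents weigh $O(\rho\ve_q)$. By \eqref{eq:link} and \eqref{eq:theta}, such a link in gap $i$ contributes
\[
\ve_qP_i\,\frac{G_i-1}{g_i(q/Q)-1}+O(\rho\ve_q)=\ve_q\big(P_i+O(D_t+1/Q+\rho)\big)
\]
to the sum for group $i$. It contributes the opposite amount, up to the same error, to the sum for group $i+1$, and nothing to the other sums. Comparing with \eqref{eq:path}, we obtain
\[
D_{t+1}\le D_t+C\ve_q(D_t+1/Q+\rho).
\]
At each of the remaining $4Q+1$ times we have $D_{t+1}\le D_t+C\ve_0$. Since $\sum_q\ve_q(t_{q+1}-t_q)=2$, Gronwall's inequality yields $D_{t+1}\le C(1/Q+\rho+Q\ve_0)$. This is less than $\zeta$ by the choice of $Q$, $\rho$ and $\ve_0$.

Thus (ii) holds and every $f_{\alpha,t}$ vanishes. The opinions $y(t)$ therefore form a trajectory of the smoothed model, and all goals are met.
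\end{IEEEproof}

We define $z'=y(0)$. It arises from $z$ by splitting agents, moving them by at most $\ve_0$, and adding weight at most $3\omega$ between the extreme opinions. For small $\omega$ it is a $\delta$-perturbation of $z$, of total weight in $[1,1+\delta]$.

\subsection{The exposed groups do not collapse}

\begin{lem}\label{lem:spread}
If a group is exposed at time $t<N$, then those of its pieces whose opinions $y_\beta(t)$ lie in a given interval of length $2r_t$ weigh at most $\tau_t$.
\end{lem}
\begin{IEEEproof}
For a group that appears at time $t$, this weight is at most $2r_t/\ve_0+1/M\le\tau_t$. Any other group exposed at time $t+1$ is a union of groups exposed at time $t$. We argue by induction, and show that each of these, of weight $W$, contributes at most $3W/n_t$ to an interval of length $2r_{t+1}$. The total is then at most $6/n_t\le\tau_{t+1}$.

Suppose instead that pieces of weight more than $3W/n_t$ land in such an interval. Let $y\le y'$ be their extreme opinions at time $t$. Assume that the probes lie to the right of the group, the other case being symmetric. Let $R$ be the weight of the pieces of the group in $(y',\infty)$, so that $R+3W/n_t<W$. Some probe, at a position $v$, then has
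\[
R+W/n_t\le\theta\le R+2W/n_t .
\]
By induction, the pieces in $(v-1,v-1+\sigma)$ weigh at most $\tau_t<W/n_t$. If $\phi(v-y')<1$, then $\theta\le R+\tau_t$, which is impossible. If $\phi(v-y)>0$, then $\theta>R+3W/n_t-\tau_t$, which is also impossible. So $\phi(v-y')=1$ and $\phi(v-y)=0$.

In Lemma~\ref{lem:mono}, keep only the pairs formed by this probe and a piece of the group. Such a piece is seen fully from both $y$ and $y'$, and lies at distance at least $1/2$ from the probe. As the total weight is at most 2, we get $u_t(y')-u_t(y)\ge b_tW/8>2r_{t+1}$, a contradiction.
\end{IEEEproof}

\subsection{Return to the exact model}

Let $x(t)$ be the trajectory of \eqref{eq:disc} starting from $z'$. We view $x(t)$ and $y(t)$ as functions on $I$, with the same labeling of the agents.

\begin{lem}\label{lem:shadow}
For all $t\le N$, we have $\|x(t)-y(t)\|\le E_t\le\gamma$.
\end{lem}
\begin{IEEEproof}
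Fix $t<N$, and call a pair of agents \emph{critical} if their distance in $y(t)$ is within $r_t$ of 1. Set aside the probes with deadline before $t$, which weigh at most $\tau_t$. Every other agent is a member or lies in a window, and sees some group fully.

Among these agents, a critical pair must consist of an agent in a window and a member of the group to which that window belongs. For $t<T$, this follows from the first condition on $\rho_0$ and Lemma~\ref{lem:exist}(i). For $t\ge T$, use Lemma~\ref{lem:exist}(ii) and the margin $100\zeta$. Up to an error of $3\zeta$, and with gaps evaluated at $s_t$, the window of gap $i$ is at distance $g_i-1$ from its guest. Windows of adjacent gaps coexist only when $s_t\le1$. They are then at distance $2$, $g_i$, $g_{i+1}$ or $g_i+g_{i+1}-2$, and the last case occurs only in a valley. All these numbers differ from 1 by at least $100\zeta$. In the remaining cases the two agents share a group or a window, or are separated by a whole gap.

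Now let $\alpha$ be in a window. A link or the bridge at its deadline is at an endpoint, and forms no critical pair with a member, since $C\ve_0+r_t<\rho$. For any other $\alpha$, the members critical for it lie in an interval $J$ of length $2r_t$, and the pieces in $J$ weigh at most $\tau_t$ by Lemma~\ref{lem:spread}.

Moreover, $\tau_t<\theta_\alpha(t)<W-\tau_t$ when $t\ge T$, by Lemma~\ref{lem:exist}(iii) or by the goal of a probe. So there are pieces of the group strictly on both sides of $J$. A link that has joined the group was on one side of all its pieces at its deadline, and by order preservation it never lies strictly between two of them. Hence no such link is in $J$.

The critical pairs therefore have measure at most $4\tau_t$. Lemma~\ref{lem:comp}, with $d_0=w/2$, gives
\[
\|x(t+1)-y(t+1)\|\le\frac{18}w\Big(4\tau_t+\frac{\|x(t)-y(t)\|}{r_t}\Big).
\]
Since $x(0)=y(0)$, the claim follows from \eqref{eq:back} by induction.
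\end{IEEEproof}

From now on, $o(1)$ denotes quantities that tend to 0 with $\gamma$, while all parameters chosen before $\gamma$, including $N$ and $\ve$, stay fixed. At each time $t\le N$, the opinions $x_\alpha(t)$ and $y_\alpha(t)$ differ by $o(1)$, except on a set of agents of weight $o(1)$.

The two extreme agents need a separate argument, since they could be exceptional. The leftmost agent is a piece of the leftmost group, and it remains leftmost. Suppose that in $x(t)$ it is within $\rho_0$ of its site (if $t<T$), or within $\zeta$ of $A_1(t)$ (if $t\ge T$). Its neighbors among the nonexceptional members are then the same as in $y(t)$. Its next opinion is therefore the mean in $y(t)$ of the members that it sees there, up to $o(1)$ and the effect of the loose agents. By Steps 1 and 2, this is within $C_0\omega+o(1)$ of its next site if $t+1<T$, and within $C\ve_0+o(1)$ of $A_1(t+1)$ otherwise. By induction it is within $\zeta$ of $A_1(N)$ at time $N$. Likewise, the rightmost agent is within $\zeta$ of $A_k(N)$.

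\subsection{The final merger}

Write $a_i=a_i(2)$, and translate the opinions so that $a_j=2\eta$. At time $N$, let $S$ be the set of agents with opinions in $[a_j-\eta,a_{j+1}+\eta]=[\eta,1+4\eta]$. For $i\ne j,j+1$, let $S_i$ be the set of agents within $\eta$ of $a_i$. By Lemmas~\ref{lem:exist} and \ref{lem:shadow}, $S$ weighs at least $W_j+W_{j+1}-o(1)$, each $S_i$ weighs at least $W_i-o(1)$, and all remaining agents weigh $o(1)$. By \eqref{eq:end}, these sets are more than $1+8\eta$ apart.

In $y(N-1)$ the bridge sees groups $j$ and $j+1$ fully, so it moves to within $O(\ve_0)$ of their center of mass. Its weight is fixed, so it is not exceptional. Its opinion $B_t$ in $x(t)$ thus satisfies
\begin{equation}\label{eq:B}
p/2\le B_t\le1+5\eta-p/2
\end{equation}
at $t=N$. At least a fraction $p$ of the weight of $S$ lies weakly on each side of the bridge, and this remains true by order preservation.

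Consider the next $\lceil2/\ve\rceil+3$ steps. As long as $S$ lies in $[0,1+5\eta]$ and \eqref{eq:B} holds, the bridge is a neighbor of every agent of $S$. Each agent of $S$ or $S_i$ then has neighbors of weight at least $\ve$ in its own set. So each set is updated as if it were isolated, up to an error $o(1)$. In particular, the intervals they span widen by only $o(1)$ per step, so the sets remain more than 1 apart and $S$ remains in $[0,1+5\eta]$. If $\bar x_t$ and $R_t$ denote the mean and the diameter of $S$, we have
\begin{equation}\label{eq:R}
B_{t+1}=\bar x_t+o(1),\qquad R_{t+1}\le(1-\ve/2)R_t+o(1).
\end{equation}

We claim that \eqref{eq:B} passes from $t$ to $t+1$ whenever $R_{t+1}\ge1$. In that case the rightmost agent of $S$ moves to an opinion of at least 1. Its neighbors in $S$ thus have mean at least $1-o(1)$. They include all agents of $S$ weakly to the right of the bridge, and all opinions in $S$ are nonnegative. So $\bar x_t\ge p-o(1)$. Symmetrically, $\bar x_t\le1+5\eta-p+o(1)$, and the claim follows.

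By \eqref{eq:R}, there is a first time $t$, with $N\le t\le N+\lceil2/\ve\rceil$, at which $R_{t+1}<1$, and \eqref{eq:B} holds at that time. Using twice the inequality $\bar x\ge pB$, we find
\[
\bar x_t\ge p^2/2,\qquad B_{t+1}\ge p^2/2-o(1),\qquad\bar x_{t+1}\ge p^3/2-o(1).
\]
At time $t+1$ all agents of $S$ are neighbors, so at time $t+2$ they are all within $o(1)$ of $\bar x_{t+1}$. For small $\gamma$, this proves (a).

If $j=1$, the leftmost agent belongs to $S$, and its opinion at time $t+2$ is at least $a_1-2\eta+p^3/2-o(1)$. The largest opinion is at most $a_k+\eta$ from time $N$ on. By \eqref{eq:end} and $\eta<p^3/100$,
\[
\ell(z')\le\sum_ig_i^*+3\eta-p^3/2+o(1)\le\sum_ig_i^*-c
\]
for small $\gamma$. This proves (b) and completes the proof of Theorem~\ref{thm:merge}. \hfill$\blacksquare$

\end{document}
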